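\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\tA}{\mathbf{A}}
\newcommand{\tB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pq}{p_{\mathrm{quad}}}
\newcommand{\pe}{p_{\mathrm{exp}}}
\newcommand{\Pm}{\mathcal{P}_m}

\title{\bf Stable Prices vs Decentralization\\ in Single-token and Two-token Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
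We ask how many independent validators a proof-of-stake system can sustain if it keeps the price of its fee token stable and never buys tokens back. In our model identities are free, every validator has a fixed operating cost, the candidates for validation are replaced in each round, and their number is uncertain. The designer chooses both the rewards and the market rules, and price bubbles are excluded.

Let $Q$ be the number of validators whose costs the fees could cover, and let $H$ be the discount horizon in rounds. For the least favorable distribution of a large pool of candidates, the answer is $\Theta(\min\{Q,\sqrt{Q\Phi}\})$, where
(1) $\Phi=\ln H+\varepsilon H$ for a single token whose price stays within a factor $1+\varepsilon$ and whose rewards are nonnegative,
(2) $\Phi=\sqrt H+\varepsilon H$ if the system may also take tokens away from validators, and
(3) $\Phi=H$ for two tokens, with an exactly stable fee token. Further tokens give at most a constant factor.

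The upper bounds cover every mechanism of the respective class and every equilibrium, and they hold even when demand is constant and known. The two-token bound is attained by a simple mechanism that auctions the staking token and draws a committee from its holders.
\end{abstract}

\section{Introduction}

A proof-of-stake (PoS) blockchain sells a service to \emph{users} and hires \emph{validators} to produce it. Both sides deal in tokens that the system itself issues. Its rules for issuing tokens therefore decide what a transaction costs and also who is willing to validate. \citet{KLP} ask these rules to have four properties:
\begin{enumerate}
\item {\bf Viability.} Users and validators want to keep participating.
\item {\bf Decentralization and skin-in-the-game.} Many validators share the work, recover their costs, and hold a valuable stake.
\item {\bf Stability.} The token in which fees are due has a nearly constant price.
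\item {\bf Feasibility.} The rules can run on-chain. In particular, they need neither buybacks nor exponentially growing accounts.
\end{enumerate}
They raise the question of when all four can hold together, and they find that the number of tokens matters. With one token, their quantitative rewarding (QR) policy needs long-range knowledge of demand to keep rewards from exploding. With separate tokens for fees and for staking, one step of lookahead is enough.

That analysis takes the number of validators as given. In a permissionless system this number is an outcome. An operator who poses as many validators pays her operating cost only once, so she has a reason to displace the others. The question then becomes quantitative: \emph{how many independent validators can a stable and feasible system keep?}

\subsection{Main contributions}

We answer this question, up to constant factors, in a model where the validators change over time. Users spend $F$ units of money per round, and a validator pays $v$ per round however many identities she runs. A round lasts for one generation of validators: a pool of candidates arrives, buys stake, and later sells it to the next pool. Nobody observes the size of the pool. The designer may use any anonymous rules for rewards, for committee selection and for the token market, and may choose among the equilibria. With discount factor $\delta$, the relevant parameters are
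\[
Q=F/v \qquad\text{and}\qquad H=1/(1-\delta).
\]
Our main result, Theorem~\ref{th:main}, gives the number of validators that can be sustained without buybacks or bubbles, for the least favorable distribution of a large pool. Up to absolute constants it is the smaller of $Q$ and the following quantity.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|}
\hline
Class of mechanisms & Validators\\ \hline\hline
One token, price in $[1,1+\varepsilon]$, nonnegative rewards & $\sqrt{Q(\ln H+\varepsilon H)}$\\ \hline
One token, price in $[1,1+\varepsilon]$, penalties allowed & $\sqrt{Q(H^{1/2}+\varepsilon H)}$\\ \hline
Two tokens, fee token at price $1$, nonnegative rewards & $\sqrt{QH}$\\ \hline
Any number of tokens, any prices, penalties allowed & $\sqrt{QH}$\\ \hline
\end{tabular}
\end{center}
For example, let $H=Q$ and $\varepsilon=0$. Two tokens then sustain a constant fraction of all the validators that the fees could pay for. One token sustains $\Theta(\sqrt{Q\ln Q})$ of them, and entry fees or slashing raise this only to $\Theta(Q^{3/4})$. The reason is the following principle.
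\begin{quote}
{\bf Deterring false identities takes fluctuations.} To sustain $n$ validators, the joint gain of the candidates must fall by an amount of order $n^2v$ when the pool looks a constant factor larger. Larger pools also occur by chance, so somebody has to absorb these changes in equilibrium.
\end{quote}
A system without buybacks cannot absorb them itself. It can pass them to future validators through the token supply, or to departing validators through the token price.
\begin{itemize}
\item \emph{One token.} A stable price closes the second channel. The supply is bounded by the present value $FH$ of the fees, and it behaves almost like a submartingale. It can therefore move by only about $F\sqrt H$ per round (Theorem~\ref{th:vol}). With nonnegative rewards it can fall by at most $F$ per round, and rare large rewards add just a logarithmic factor (Theorem~\ref{th:nonneg}). Theorem~\ref{th:single-lower} matches both bounds.
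\item \emph{Two tokens.} The value of a separate staking token can move by order $FH$ in every round while the fee token stays fixed. We combine the two-token QR rewards with a proportional auction for stake and a randomly drawn committee (Theorem~\ref{th:two}). This mechanism needs only a lower bound on the pool size, and it has a unique feasible equilibrium in history-independent strategies. In the worst case no mechanism beats it by more than a constant factor (Theorem~\ref{th:any}).
\end{itemize}
This separation uses no demand shocks, so better forecasts of demand cannot remove it. It does use two features that are absent from \citet{KLP}: uncertainty about the number of candidates, and their turnover. Remarks~\ref{rem:known} and~\ref{rem:turnover} show that the table changes if either is dropped. We have not optimized the constants, and the separation is asymptotic.

\medskip
\noindent{\bf Related work.}
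The token economy and the no buyback condition come from \citet{KLP}, who build on \citet{Hafner}. The use of a second token to carry risk goes back at least to \citet{Sams}, and \citet{Mayer} studies its effect on speculation and adoption. \citet{PS} study security funded from a depleting reserve, and \citet{FPSV} study how reward policies shape participation over time.

Proportional rewards are characterized by \citet{CPR} and \citet{LS}, and \citet{AW} show that they lead to oligopoly when costs differ. With a fixed cost of entry, proportional contests support a square-root number of entrants \citep{Sutton}. \citet{Kwon} study obstacles to full decentralization without identity costs, and \citet{BKKS} design rewards for stake pools. The preprint \citet{Alloc} computes the largest number of active block producers in a parametric family of Sybil-proof contests.

Closest in technique are \citet{MDa,MDb}. They bound anonymous rewards by letting a player add copies of herself, deter this by shrinking the reward as identities multiply, and consider priors on the number of players. \citet{PMSM} give a revelation principle with Sybils, and a lottery whose ticket price rises with the number of bids. We use both the copying argument and these deterrents. What we add is the cost of financing such deterrence in a dynamic token economy, and the resulting tight tradeoff with price stability. Our two-token mechanism is assembled from known parts: the trading post of \citet{SS}, committee sortition \citep{Algorand}, and the rewards of \citet{KLP}. Population uncertainty is modeled as in \citet{Myerson} and \citet{MW}.

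\section{Model description and notation}\label{sec:model}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Notation}
\begin{itemize}\setlength{\itemsep}{1pt}
\item $F$ = money spent by users per round; $v$ = operating cost; $Q=F/v$.
\item $\delta=1/(1+r)$ = discount factor; $H=1/(1-\delta)$.
\item $K_t$ = number of candidates in round $t$, with distribution $p$ and mean $\mu$.
\item $n_t$ = number of candidates who work as validators in round $t$.
\item $h_t$ = public history before round $t$.
\item $X_t$ = total money paid by the candidates of round $t$.
\item $Y_t$ = total money they receive when they sell in round $t+1$.
\item $W_t=\E[Y_t\mid h_{t+1}]$ = expected resale value of their holdings.
\item $\avg{f_t}=(1-\delta)\sum_{t\ge0}\delta^t\,\E f_t$ = discounted average. Quantities with index $-1$ are zero, so that $\avg{f_{t-1}}=\delta\avg{f_t}$.
\item $N=\avg{n_t}$ = average number of validators.
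\item With one token: $P_t$ = price, $M_t$ = tokens bought by the candidates, $R_t$ = their net reward.
\end{itemize}
\end{minipage}}
\caption{Notation and symbols.}\label{fig:notation}
\end{figure}

There are rounds $t=0,1,2,\dots$, and Figure~\ref{fig:notation} collects the notation. Users spend $F$ units of money on the fee token in every round and do not otherwise trade. This is how they behave in the stable-price equilibria of \citet{KLP} when the service value is constant. In round $t$ there are $K_t$ new \emph{candidates}, where $K_t$ is drawn from a distribution $p$ independently of the past. Each candidate may create any finite number of \emph{identities} for free. A round has two parts.

\paragraph{Subround I (buy or sell):} The candidates of round $t-1$ sell all their tokens and leave. The users and the new identities buy tokens. The system trades the difference.

\paragraph{Subround II (pay \& stake):} The users hand their tokens to the system. Some identities are asked to validate, and they may accept or decline. The system then fixes the token holdings of each identity and records them in $h_{t+1}$.

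\medskip
A \emph{mechanism} specifies the rules of both subrounds, including how prices are set. It may be randomized and interactive, use any number of tokens, and depend on the whole public history, which contains all of its state. It treats the identities as an unordered set. Neither the mechanism nor the other players can see who owns an identity.

If identity $a$ pays $x_a\ge0$ in round $t$ and its holdings sell for $y_a\ge0$ in round $t+1$, then a candidate's utility is
\begin{equation}\label{eq:utility}
\sum_{\text{her identities }a}(\delta y_a-x_a)\;-\;v\cdot\one[\text{at least one of her identities validates}].
\end{equation}
Staying out gives utility $0$. There are no budget limits, and no trades or contracts outside the mechanism. A candidate knows only that she is in the pool, so she assigns probability $q(k)=kp(k)/\mu$ to the event $K_t=k$. We write $\E_p$ and $\E_q$ when a pool size $K$ is drawn from $p$ or from $q$.

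\begin{definition}[equilibrium]
An equilibrium assigns to each round $t$ and history $h_t$ a mixed strategy, which the candidates of that round use independently. For almost every $h_t$, this strategy maximizes the expectation of \eqref{eq:utility} given the strategies of the other current and future candidates.
\end{definition}

As usual under population uncertainty, a common strategy is no restriction: behavior that depends on an independently drawn name or label is a mixed strategy. Candidates may use several identities in equilibrium.

\begin{definition}[feasibility]
An equilibrium is feasible if it has
\begin{enumerate}
\item \emph{no buybacks:} the system's revenue $T_t:=X_t+F-Y_{t-1}$ is almost surely nonnegative for all $t$;
\item \emph{no bubble:} $\E X_t<\infty$ for all $t$, and $\delta^t\,\E X_t\to0$.
\end{enumerate}
\end{definition}

The first condition holds whenever the system is never a net buyer of any token, which is the case in all our constructions. The second holds whenever the expected money value of the stake grows subexponentially.

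\begin{definition}[classes of mechanisms]
An \emph{$\varepsilon$-stable single-token} mechanism has one token, and all trades of round $t$ take place at a price $P_t\in[1,1+\varepsilon]$. Thus
\begin{equation}\label{eq:single}
X_t=P_tM_t,\qquad Y_t=P_{t+1}(M_t+R_t).
\end{equation}
A \emph{stable two-token} mechanism has a fee token $\tB$ of price $1$ and a staking token $\tA$ of unrestricted price. A mechanism has \emph{nonnegative rewards} if every identity ends its round with at least the tokens it bought.
\end{definition}

\begin{assumption}\label{asm}
Throughout, $\frac12\le\delta<1$, $0\le\varepsilon\le1$, $Q\ge300$, and $m\ge Q$ is an integer. The distribution $p$ belongs to the set $\Pm$ of distributions with $K\ge m$ almost surely and $\mu\le3m$.
\end{assumption}

So candidates are never scarce, and the order of magnitude of their number is known. The \emph{capacity} of a class of mechanisms is $\inf_{p\in\Pm}\sup N$, where the supremum is over the mechanisms in the class and their feasible equilibria under $p$. The designer knows $p$.

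\begin{theorem}[main result]\label{th:main}
Under Assumption~\ref{asm}, the capacity is $\Theta\big(\min\{Q,\sqrt{Q\Phi}\}\big)$, with absolute constants, where
\begin{enumerate}
\item $\Phi=\ln H+\varepsilon H$ for $\varepsilon$-stable single-token mechanisms with nonnegative rewards;
\item $\Phi=\sqrt H+\varepsilon H$ for all $\varepsilon$-stable single-token mechanisms;
\item $\Phi=H$ for stable two-token mechanisms with nonnegative rewards, and also for the class of all mechanisms.
\end{enumerate}
\end{theorem}

\section{Single token mechanisms}\label{sec:single}

\subsection{Analysis of equilibria}

The three lemmas of this subsection hold for any number of tokens. Fix a feasible equilibrium. For a history $h_t$ put
\[
G(k)=\E[\delta Y_t-X_t\mid h_t,K_t=k],\qquad \bar G=\E_p\,G(K),\qquad \nu_t=\E[n_t\mid h_t].
\]
Thus $G(k)$ is the joint gain of a pool of size $k$ before operating costs. Statements about these quantities are meant for almost every $h_t$. The first lemma is a standard present-value argument, as for public debt \citep{SW}. Omitted proofs are in Appendix~\ref{app}.

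\begin{lemma}[accounting]\label{le:account}
A candidate's equilibrium utility is $(\bar G-v\nu_t)/\mu$, and hence $\bar G\ge v\nu_t$. Moreover,
\[
0\le W_t=\E[Y_t\mid h_{t+1},K_t]\le FH\qquad\text{and}\qquad N\le Q.
\]
\end{lemma}

Our upper bounds use two distributions on $\{m,m+1,\dots\}$. Both rise until $2m$ and then decay geometrically. With $d(k)=\min\{k-m+1,m+1\}$, they are
\[
\pq(k)\propto d(k)^2\,e^{-(k-2m)_+/m},\qquad
\pe(k)\propto H^{-(2m-k)_+/m}\,e^{-(k-2m)_+/m}.
\]
Set $p(k)=0$ for $k<m$. For $i\ge1$ and a function $\psi$ on $\{m,m+1,\dots\}$, define
\[
w_i(k)=\frac{k-i}{k}\,p(k-i),\qquad \Delta_i\psi=\sum_{k\ge m}\big(p(k)-w_i(k)\big)\psi(k).
\]
The quantity $\Delta_iG$ will measure how much the terms of trade worsen when a candidate adds $i$ copies of herself to the pool.

\begin{lemma}[the two distributions]\label{le:priors}
Both $\pq$ and $\pe$ belong to $\Pm$. Let $1\le i\le m$ and $z=i/m$.
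\begin{enumerate}
\item For both distributions, $0\le\Delta_i1\le z$ and $w_i\le(1+2z)p$. Hence $\Delta_i(-\psi)\le2z\,\E_p\psi$ for $\psi\ge0$.
\item For $\pq$, we have $|\Delta_i\psi|\le4z\,(\E_p\psi^2)^{1/2}$.
\item For $\pe$, we have $|\Delta_i\psi|\le3z\sup|\psi|$. If $0\le\psi\le FH$, then also $\Delta_i\psi\le z\big((1+\ln H)\,\E_p\psi+F\big)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[copying]\label{le:copy}
Let $p$ be $\pq$ or $\pe$. If $\Lambda\ge0$ satisfies $\Delta_iG\le\Lambda i/m$ for all $1\le i\le m$, then
\[
\nu_t^2\le\max\{36,\;12\Lambda/v\}.
\]
\end{lemma}

\begin{proof}
Write $\nu=\nu_t$ and assume $\nu\ge6$. Let $y=\mu/\nu\ge1$, $j=\lceil2y\rceil$ and $i=j-1$. Then $1\le i<2y\le m$.

Let one candidate run $j$ independent copies of the equilibrium strategy. If the true pool size is $k$, everything observable in this and later rounds is distributed as in equilibrium with $k+i$ candidates. The $k+i$ copies in play are exchangeable, so hers gain $jG(k+i)/(k+i)$ in expectation. She pays $v$ at most once. Her utility is therefore at least
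\[
\sum_kq(k)\frac{j\,G(k+i)}{k+i}-v=\frac j\mu\,(\bar G-\Delta_iG)-v .
\]
The sum converges absolutely because $w_i\le3p$. This utility is at most $(\bar G-v\nu)/\mu$ by Lemma~\ref{le:account}. Rearranging and using $\bar G\ge v\nu$ gives
\[
v\nu(j-y)\le j\,\Delta_iG\le j(j-1)\Lambda/m .
\]
Since $(j-2y)^2\le j$, we have $j(j-1)\le4y(j-y)$. Hence $v\nu\le4y\Lambda/m$, that is, $v\nu^2\le4\mu\Lambda/m\le12\Lambda$.
\end{proof}

\subsection{The implications of no buybacks and stable prices}

Let $\vol_t=\Var(Y_{t-1}\mid h_t)^{1/2}$. Holdings are fixed before the market opens, so $\vol_t$ is the pure price risk borne by the departing validators. The next theorem says that a large validator set requires such risk.

\begin{theorem}\label{th:vol}
For $p=\pq$, every feasible equilibrium of every mechanism satisfies
\[
N^2\le110\,Q\sqrt H+48\,\avg{\vol_t}/v .
\]
\end{theorem}

\begin{proof}
We may assume that $\avg{\vol_t}$ is finite. Put $a_t=\E[W_t\mid h_t]$, $\omega_t^2=\Var(W_t\mid h_t)$ and $C_t=\delta a_t-W_{t-1}+F$. Since $\delta Y_t-X_t=\delta Y_t-Y_{t-1}+F-T_t$, we can write $G=C_t+\psi-\tau$, where
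\begin{align*}
\psi(k)&=\E\big[\delta(W_t-a_t)-(Y_{t-1}-W_{t-1})\mid h_t,K_t=k\big],\\
\tau(k)&=\E[T_t\mid h_t,K_t=k]\ge0 .
\end{align*}
Here $\E_p\psi=0$, so $\bar G\ge0$ gives $0\le\E_p\tau\le C_t$. Jensen's inequality gives $(\E_p\psi^2)^{1/2}\le\omega_t+\vol_t$. By parts 1 and 2 of Lemma~\ref{le:priors}, the hypothesis of Lemma~\ref{le:copy} holds with
\[
\Lambda_t=3C_t+4\omega_t+4\vol_t .
\]

We now average over time. First, $\avg{C_t}=\delta\avg{W_t}-\avg{W_{t-1}}+F=F$. Second, $C_t\ge0$ implies $a_t\ge(W_{t-1}-F)_+$, and therefore $a_t^2\ge W_{t-1}^2-2FW_{t-1}$. Using $W_t\le FH$,
\[
\avg{\omega_t^2}=\avg{W_t^2-a_t^2}\le(1-\delta)\avg{W_t^2}+2F^2H\le3F^2H .
\]
Thus $\avg{\omega_t}\le F\sqrt{3H}$, and
\[
N^2\le\avg{\nu_t^2}\le36+12Q\big(3+4\sqrt{3H}\big)+48\avg{\vol_t}/v .
\]
The claim follows because $Q\ge300$ and $H\ge2$.
\end{proof}

With one $\varepsilon$-stable token, \eqref{eq:single} and Lemma~\ref{le:account} give
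\begin{equation}\label{eq:supply}
M_t+R_t\le W_t\le FH .
\end{equation}
Given $h_t$, the payment $Y_{t-1}$ therefore lies in an interval of length at most $\varepsilon FH$, and $\vol_t\le\varepsilon FH/2$.

\begin{corollary}\label{cor:single}
For $p=\pq$, every feasible equilibrium of an $\varepsilon$-stable single-token mechanism satisfies $N^2\le Q\,(110\sqrt H+24\,\varepsilon H)$.
\end{corollary}

The corollary allows entry fees, slashing and negative interest. When rewards are nonnegative, as they are under QR, the bound is much smaller.

\begin{theorem}\label{th:nonneg}
For $p=\pe$, every feasible equilibrium of an $\varepsilon$-stable single-token mechanism with nonnegative rewards satisfies
\[
N^2\le Q\,(72+24\ln H+36\,\varepsilon H).
\]
\end{theorem}

\begin{proof}
The no buyback condition gives $M_{t-1}+R_{t-1}\le M_t+F/P_t\le M_t+F$. Hence $R_t\le(M_t+R_t)-(M_{t-1}+R_{t-1})+F$, and by \eqref{eq:supply},
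\begin{equation}\label{eq:avgR}
\avg{R_t}\le(1-\delta)FH+F=2F .
\end{equation}
By \eqref{eq:single},
\[
\delta Y_t-X_t=\delta R_t+\big[\delta(P_{t+1}-1)(M_t+R_t)-(P_t-\delta)M_t\big].
\]
Since $M_t,R_t\ge0$, \eqref{eq:supply} shows that $0\le R_t\le FH$. It also shows that the bracket is a difference of two numbers in $[0,(1-\delta+\varepsilon)FH]$. So $G=\psi_1+\psi_2$, where
\[
0\le\psi_1\le FH,\qquad \E_p\psi_1\le\E[R_t\mid h_t],\qquad|\psi_2|\le F(1+\varepsilon H).
\]
By part 3 of Lemma~\ref{le:priors}, the hypothesis of Lemma~\ref{le:copy} holds with
\[
\Lambda_t=(1+\ln H)\,\E[R_t\mid h_t]+4F+3\varepsilon FH .
\]
As $12\Lambda_t/v\ge36$, we get $N^2\le\avg{\nu_t^2}\le12\avg{\Lambda_t}/v$. Now apply \eqref{eq:avgR}.
\end{proof}

\subsection{Policies that attain the bounds}\label{sec:policies}

All our single-token policies are built from one kind of round.

\paragraph{A rationed round.} The system announces a stake $M$, a price schedule $P(\cdot)$, a reward schedule $D(\cdot)$, and a number $n\le m$ of seats. In our policies the expected price of the next round is a constant $\bar P$.
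\begin{enumerate}
\item Identities submit binding applications. Let $k$ be their number.
\item Each buys $M/k$ tokens at price $P(k)$ and later receives $D(k)/k$ further tokens.
\item The system draws $n$ of them uniformly without replacement. Each one that validates receives a wage of $v/(\delta\bar P)$ tokens.
\end{enumerate}
If all others apply, a candidate can cause $k<m$ only by staying out. That gives her utility $0$, so the rules for $k<m$ are immaterial. Apart from wages, the applicants jointly gain
\[
g(k)=\delta\bar P\,(M+D(k))-P(k)M .
\]
For $\lambda>0$ let $Z_\lambda(k)=e^{-\lambda k/m}/\E_p\,e^{-\lambda K/m}$. By Jensen's inequality the denominator is at least $e^{-3\lambda}$, so $Z_\lambda(k)\le e^{2\lambda}$ for $k\ge m$.

\begin{lemma}\label{le:ration}
Suppose that $g=\Gamma\cdot(Z_\lambda-1)$, where $2nv\le\Gamma$ and $n^2v\le\lambda\Gamma$. If all other candidates apply once, then it is a best response to apply once and to validate if drawn. The same holds if $g=0$ and $n=1$.
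\end{lemma}

\paragraph{Policy with a constant price.} The parameters are $L$, $\lambda$ and $n$. The price is always $1$, and the initial stake is $M_0=M_*:=F/(16r)$.
\begin{enumerate}
\item If $M_t\le2M_*$, run a rationed round with $n$ seats and $D(k)=rM_t+L\,(Z_\lambda(k)-1)$.
\item Otherwise, run a rationed round with one seat and $D(k)=rM_t$.
\item Set $M_{t+1}=\max\{M_*,\,M_t+R_t-F\}$, where $R_t$ includes the wages.
\end{enumerate}
The last step is in the spirit of QR: tokens that the users do not buy are absorbed by a larger stake, which earns a larger reward.

\paragraph{Policy with a price band.} Every round is rationed, with $n$ seats and
\[
M=F/(4r),\qquad D(k)=rM,\qquad P(k)=1+\varepsilon\,(1-e^{-k/m}).
\]

\begin{theorem}\label{th:single-lower}
Let $n(\Phi)=\lfloor\min\{Q/200,\sqrt{Q\Phi}/14\}\rfloor$. For every $p\in\Pm$, the policies above, with suitable parameters, have feasible equilibria with bounded token supply and
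\begin{enumerate}
\item price $1$, nonnegative rewards, and $N\ge n(\ln H)/2$;
\item price $1$, possibly negative rewards, and $N\ge n(\sqrt H)/2$;
\item prices in $[1,1+\varepsilon]$, nonnegative rewards, and $N=n(\varepsilon H)$, provided that $n(\varepsilon H)\ge2$.
\end{enumerate}
\end{theorem}

\begin{remark}[the role of uncertainty]\label{rem:known}
Suppose that $K=m$ with certainty. Use the constant-price policy with $L=F/32$, $\lambda=Q$ and $n=\lfloor Q/200\rfloor$. Lemma~\ref{le:ration} applies with $\Gamma=\delta L$, and $Z_\lambda(K)=1$ keeps the stake at $M_*$. One token then sustains $\Omega(Q)$ validators, because the threat against extra identities is never carried out.
\end{remark}

\section{Two-token mechanisms}\label{sec:two}

\subsection{No buyback with any number of tokens}

Without a restriction on prices, the remaining constraint is that a pool cannot expect to gain more than the present value of all fees.

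\begin{theorem}\label{th:any}
For $p=\pq$, every feasible equilibrium of every mechanism satisfies $N\le\min\{Q,6\sqrt{QH}\}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:account}, $N\le Q$, $G\le FH$ and $\bar G\ge0$. Write $G=FH-(FH-G)$ and $z=i/m$. Part 1 of Lemma~\ref{le:priors} gives $\Delta_iG\le zFH+2z(FH-\bar G)\le3zFH$. Lemma~\ref{le:copy} now gives $\nu_t^2\le36QH$.
\end{proof}

\subsection{Stable price mechanism with two tokens}

There is one divisible unit of token $\tA$, initially held by the system. The only design parameter is the number $n\ge2$ of seats.
\begin{enumerate}
\item \emph{Market for $\tA$.} Identities bid amounts of money. They pay their bids and share the unit of $\tA$ in proportion to them. The money goes to the previous holders in proportion to their holdings. If nobody bids, the unit returns to the system at price zero.
\item \emph{Committee.} The system draws $n$ seats independently, with probabilities equal to the holdings of $\tA$. Each seat whose holder validates earns $F/n$ tokens $\tB$. No tokens $\tA$ are minted.
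\item \emph{Market for $\tB$.} In the next round the users buy these tokens at price $1$. The system sells them any shortfall from $F$.
\end{enumerate}
The rewards are nonnegative. Splitting a bid among identities has no effect, so we identify a candidate's bids with their sum. A large bidder saves on operating costs, because her seats share one machine, but she also raises the price of $\tA$ against herself. Under the condition below, the second effect dominates at every bid size.

\begin{theorem}\label{th:two}
Suppose that $n\ge2$ and
\begin{equation}\label{eq:cond}
n+\Big(r+\frac1m\Big)\frac{n(n+1)}2\le Q .
\end{equation}
For every $p\in\Pm$, the mechanism has exactly one feasible equilibrium whose strategies do not depend on the history. In it all candidates bid the same positive amount, every seat is served, the system neither buys nor sells after round $0$, and
\[
\E\,n_t\ge n\Big(1-\frac{n-1}{2m}\Big)\ge\frac n2\qquad\text{for all }t.
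\]
Condition \eqref{eq:cond} holds for $n=\lfloor\min\{Q/3,\sqrt{QH/3}\}\rfloor$.
\end{theorem}

\begin{proof}
We prove existence here and uniqueness in Appendix~\ref{app:unique}. Condition \eqref{eq:cond} implies $\delta F/n>v$, so a candidate serves every seat she gets. If later strategies do not depend on the history, then the unit of $\tA$ together with its rewards is worth $V_t=\delta(F+\E X_{t+1})$. A share $x$ of it is worth
\[
\varphi(x)=V_t\,x-v\big(1-(1-x)^n\big)
\]
net of operating costs. A bid $b$ against a total $b'>0$ of other bids buys the share $x=b/(b+b')$. Direct differentiation gives
\begin{equation}\label{eq:concave}
\frac{\partial^2}{\partial b^2}\,\varphi\Big(\frac b{b+b'}\Big)=\frac{(1-x)^3}{(b')^2}\Big(n(n+1)\,v\,(1-x)^{n-1}-2V_t\Big).
\end{equation}
If $V_t\ge n(n+1)v/2$, the expected utility $\E\varphi(x)-b$ is thus strictly concave in $b\ge0$, whatever the distribution of $b'>0$. The first-order condition at $b>0$ is
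\begin{equation}\label{eq:foc}
b=\E\big[V_t\,x(1-x)-nv\,x(1-x)^n\big].
\end{equation}
When everyone bids $b$, we have $x=1/K$ with $K$ drawn from $q$. Then \eqref{eq:foc} reads
\begin{equation}\label{eq:bid}
\E X_t=\mu b=\alpha V_t-\gamma nv,\qquad\text{where }\alpha=\E_p\Big[1-\frac1K\Big],\quad\gamma=\E_p\Big[\Big(1-\frac1K\Big)^{n}\Big].
\end{equation}
Define $V=\delta(F-\gamma nv)/(1-\delta\alpha)$ and $b=(\alpha V-\gamma nv)/\mu$, so that $V=\delta(F+\mu b)$. Since $\alpha\ge1-1/m$ and $\gamma\le1$, condition \eqref{eq:cond} gives
\begin{equation}\label{eq:Vlow}
V\ge\frac{F-nv}{r+1/m}\ge\frac{n(n+1)v}2 .
\end{equation}
In particular $V>nv$, and $b>0$ because $\gamma\le\alpha$. If everyone bids $b$ in every round, then $V_t=V$, the first-order condition holds, and the utility is concave. This is therefore an equilibrium. It is feasible because $Y_t=X_{t+1}+F$ and $\E X_t=\mu b$.

The number of validators is at least $n$ minus the number of pairs of seats with a common holder. Each pair has a common holder with probability at most $1/m$, and $n\le Q\le m$. This gives the bound on $\E n_t$. Finally, the stated $n$ has $2\le n<m$, and $r\le2/H$. The left side of \eqref{eq:cond} is then at most $\frac32n+\frac32n^2/H\le Q$.
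\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Theorem~\ref{th:nonneg}, Corollary~\ref{cor:single} and Theorem~\ref{th:any}, together with $N\le Q$ and $H\ge2$. The lower bound in part 3 is Theorem~\ref{th:two}. For parts 1 and 2, let $\Phi_0$ be $\ln H$ or $\sqrt H$ respectively. Then $n(\Phi_0)\ge1$ because $Q\ge300$. Use the price band policy if $n(\varepsilon H)>n(\Phi_0)$, and the constant-price policy otherwise. Theorem~\ref{th:single-lower} gives $N\ge\frac12n(\max\{\Phi_0,\varepsilon H\})$, which has the required order.
\end{proof}

\begin{remark}[efficiency and skin-in-the-game]
If $Q\to\infty$ and $Q=o(\min\{H,m\})$, then \eqref{eq:cond} allows $n=(1-o(1))Q$, and Theorem~\ref{th:two} gives $N=(1-o(1))Q$. Almost all fees then pay for independent validators. If instead $n\le Q/3$, the expected value of the stake is
\[
\E X_t=\frac{\alpha\delta F-\gamma nv}{1-\delta\alpha}\ge\frac{F\min\{H,m\}}{13}.
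\]
For $m\ge H$ this is a constant fraction of the present value of all fees. The policies of Section~\ref{sec:policies} also keep a stake worth at least $FH/32$. The gap between one and two tokens is therefore not a gap in the amount staked.
\end{remark}

\begin{remark}[the role of turnover]\label{rem:turnover}
Suppose that a single pool is drawn from $\pq$ and stays forever, trading in any round. Consider an equilibrium without buybacks in which expected discounted payments and receipts are finite. Treat the whole game as one round. The joint gain of the pool is at most $FH$, its expected operating cost is $vHN$, and a candidate who runs copies pays at most $vH$. The proofs of Lemma~\ref{le:copy} and Theorem~\ref{th:any} apply with $vH$ in place of $v$ and $N$ in place of $\nu_t$. They give $N\le6\sqrt Q$ for any number of tokens. The factor $\sqrt H$ thus comes from selling the stake again to each new pool.
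\end{remark}

\section{Conclusions and research directions}

We determined, up to constant factors, how much decentralization is compatible with a stable fee token and no buybacks, when validators turn over and their potential number is uncertain. A floating price makes it expensive to accumulate stake. A system that stabilizes its only token gives up this protection, and rewards or penalties can replace only part of it. A second token restores it, and further tokens add at most a constant factor.

Several questions remain. Our candidates have equal costs, are risk neutral, and stay for exactly one round. It would be useful to let their tenures overlap or be chosen strategically. Our constructions also assume that stake is bought only by candidates and only through the mechanism. Outside speculators, secondary markets and delegation could weaken the price response on which Theorem~\ref{th:two} relies. Finally, sharp constants would show how large the advantage of two tokens is at moderate horizons.

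\begin{thebibliography}{99}

\bibitem[Arnosti and Weinberg(2022)]{AW}
N.~Arnosti and S.~M. Weinberg. Bitcoin: A natural oligopoly. \emph{Management Science}, 68(7), 2022.

\bibitem[arXiv:2612.21054(2026)]{Alloc}
Sybil-proof allocation mechanisms for block-production rights: Participation, concentration, and MEV capture. arXiv:2612.21054, 2026.

\bibitem[Br\"unjes et~al.(2020)]{BKKS}
L.~Br\"unjes, A.~Kiayias, E.~Koutsoupias, and A.-P. Stouka. Reward sharing schemes for stake pools. In \emph{IEEE EuroS\&P}, 2020.

\bibitem[Chapman and Robbins(1951)]{CR}
D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions. \emph{Annals of Mathematical Statistics}, 22(4), 1951.

\bibitem[Chen et~al.(2019)]{CPR}
X.~Chen, C.~Papadimitriou, and T.~Roughgarden. An axiomatic approach to block rewards. In \emph{AFT}, 2019.

\bibitem[Ferraioli et~al.(2025)]{FPSV}
D.~Ferraioli, P.~Penna, M.~Schneider, and C.~Ventre. Blockchain monetary policy, strategic participation, and the dynamics of decentralization. arXiv:2512.16514, 2025.

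\bibitem[Gilad et~al.(2017)]{Algorand}
Y.~Gilad, R.~Hemo, S.~Micali, G.~Vlachos, and N.~Zeldovich. Algorand: Scaling Byzantine agreements for cryptocurrencies. In \emph{SOSP}, 2017.

\bibitem[H\"afner(2023)]{Hafner}
S.~H\"afner. Optimal decentralization and service provision on a blockchain platform with market frictions. Working paper, 2023.

\bibitem[Kiayias et~al.(2025)]{KLP}
A.~Kiayias, P.~Lazos, and P.~Penna. Single-token vs two-token blockchain tokenomics. In \emph{AFT}, LIPIcs 354, article 22, 2025. arXiv:2403.15429.

\bibitem[Kwon et~al.(2019)]{Kwon}
Y.~Kwon, J.~Liu, M.~Kim, D.~Song, and Y.~Kim. Impossibility of full decentralization in permissionless blockchains. In \emph{AFT}, 2019.

\bibitem[Leshno and Strack(2020)]{LS}
J.~D. Leshno and P.~Strack. Bitcoin: An axiomatic approach and an impossibility theorem. \emph{American Economic Review: Insights}, 2(3), 2020.

\bibitem[Mayer(2022)]{Mayer}
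S.~Mayer. Token-based platforms and speculators. Working paper, 2022.

\bibitem[Mazorra and Della~Penna(2023a)]{MDa}
B.~Mazorra and N.~Della~Penna. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv:2301.12813, 2023.

\bibitem[Mazorra and Della~Penna(2023b)]{MDb}
B.~Mazorra and N.~Della~Penna. Towards optimal prior-free permissionless rebate mechanisms, with applications to automated market makers \& combinatorial orderflow auctions. arXiv:2306.17024, 2023.

\bibitem[Myerson(1998)]{Myerson}
R.~B. Myerson. Population uncertainty and Poisson games. \emph{International Journal of Game Theory}, 27, 1998.

\bibitem[Myerson and W\"arneryd(2006)]{MW}
R.~B. Myerson and K.~W\"arneryd. Population uncertainty in contests. \emph{Economic Theory}, 27, 2006.

\bibitem[Pan et~al.(2024)]{PMSM}
M.~Pan, B.~Mazorra, C.~Schlegel, and A.~Mamageishvili. On Sybil-proof mechanisms. arXiv:2407.14485, 2024.

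\bibitem[Penna and Schneider(2026)]{PS}
P.~Penna and M.~Schneider. Reserve depletion and security runway in proof-of-stake systems. arXiv:2606.03587, 2026.

\bibitem[Sams(2014)]{Sams}
R.~Sams. A note on cryptocurrency stabilisation: Seigniorage shares. Manuscript, 2014.

\bibitem[Sargent and Wallace(1981)]{SW}
T.~J. Sargent and N.~Wallace. Some unpleasant monetarist arithmetic. \emph{Federal Reserve Bank of Minneapolis Quarterly Review}, 5(3), 1981.

\bibitem[Shapley and Shubik(1977)]{SS}
L.~Shapley and M.~Shubik. Trade using one commodity as a means of payment. \emph{Journal of Political Economy}, 85(5), 1977.

\bibitem[Sutton(1991)]{Sutton}
J.~Sutton. \emph{Sunk Costs and Market Structure}. MIT Press, 1991.

\end{thebibliography}

\appendix

\section{Postponed Proofs}\label{app}

\subsection{Proofs of Section~\ref{sec:single}}

\subsubsection{Proof of Lemma~\ref{le:account}}

Given $h_t$ and $K_t=k$, the candidates are exchangeable. Each has expected utility $(G(k)-v\,\E[n_t\mid h_t,K_t=k])/k$. Averaging with the weights $q(k)=kp(k)/\mu$ gives $(\bar G-v\nu_t)/\mu$. This is nonnegative because a candidate can stay out.

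From $\bar G\ge0$ and the no buyback condition,
\[
\E[X_t\mid h_t]\le\delta\,\E[Y_t\mid h_t]\le\delta F+\delta\,\E[X_{t+1}\mid h_t].
\]
Iterating gives $\E[X_t\mid h_t]\le\delta FH+\delta^s\,\E[X_{t+s}\mid h_t]$ for every $s$. The last term tends to $0$ in $L^1$ by the no bubble condition. Hence $\E[X_t\mid h_t]\le\delta FH$ almost surely, and
\[
W_t\le F+\E[X_{t+1}\mid h_{t+1}]\le F+\delta FH=FH .
\]
The payment $Y_t$ is determined by $h_{t+1}$ and the play of round $t+1$. Given $h_{t+1}$, that play is independent of $K_t$. So conditioning also on $K_t$ does not change $W_t$. Finally,
\[
vN\le\avg{\delta Y_t-X_t}=\avg{Y_{t-1}-X_t}\le F .\tag*{\qed}
\]

\subsubsection{Proof of Lemma~\ref{le:priors}}

For both distributions, $K-2m$ conditioned on $K\ge2m$ is geometric with ratio $e^{-1/m}$. Its mean is $1/(e^{1/m}-1)\le m$, so $\mu\le3m$. Both distributions are unimodal, with
\[
\max_kp(k)=p(2m)\le1-e^{-1/m}\le1/m .
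\]
We use the following identity for $k\ge m$, in which $0\le i/k\le z\le1$:
\begin{equation}\label{eq:split}
p(k)-w_i(k)=\frac ik\,p(k)+\Big(1-\frac ik\Big)\big(p(k)-p(k-i)\big).
\end{equation}

\paragraph{Part 1.} We have $\Delta_i1=\E_p[i/(K+i)]\in[0,z]$. The first factor in the definition of each distribution is nondecreasing in $k$. Hence $w_i(k)\le p(k-i)\le e^zp(k)\le(1+2z)p(k)$.

\paragraph{Part 2.} This is an estimate of the type used by \citet{CR}. The second factor of $\pq$ is nonincreasing and $d(k-i)\ge d(k)-i$. Therefore
\[
\frac{p(k-i)}{p(k)}\ge\Big(1-\frac i{d(k)}\Big)_+^2\ge1-\frac{2i}{d(k)} .
\]
This also covers $k-i<m$, where $i\ge d(k)$. Let $c(k)=1+2m/d(k)$, and note that $c(k)\ge2$. By \eqref{eq:split} and part 1, $|p(k)-w_i(k)|\le z\,c(k)p(k)$.

For $m\le k\le2m$ we have $p(k)=p(2m)d(k)^2/(m+1)^2$. These $m+1$ values of $k$ contribute $4m^2p(2m)/(m+1)\le4$ to $\E_p(2m/d(K))^2$. The values $k>2m$ contribute at most $4$ as well. Hence $(\E_p\,c^2)^{1/2}\le1+\sqrt8<4$, and the Cauchy--Schwarz inequality gives the claim.

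\paragraph{Part 3.} By unimodality,
\[
\sum_k|p(k)-p(k-i)|\le i\sum_k|p(k)-p(k-1)|=2i\,p(2m)\le2z .
\]
With \eqref{eq:split} this gives $\sum_k|p(k)-w_i(k)|\le3z$, which is the first claim.

For the second claim, let $k'=\max\{m,k-i\}$. Then $p(k')\ge H^{-z}p(k)\ge(1-z\ln H)\,p(k)$. Also $p(k')-p(k-i)=p(m)\one[k<m+i]$. So \eqref{eq:split} yields
\[
p(k)-w_i(k)\le z(1+\ln H)\,p(k)+p(m)\,\one[k<m+i].
\]
Multiply by $\psi(k)\in[0,FH]$ and sum over $k\ge m$. Since $p(m)=p(2m)/H\le1/(mH)$, the last term contributes at most $i\,p(m)FH\le zF$.\qed

\subsubsection{Proof of Lemma~\ref{le:ration}}

Let a candidate apply with $i+1$ identities, where $i\ge0$. Her share of the applications is $x=(i+1)/(K+i)$. If she obtains $s$ seats, the most she can make from wages net of her cost is $v(s-1)_+$. Her utility is thus at most
\[
\E_q[x\,g(K+i)]+v\,\E(s-1)_+ ,
\]
with equality if she serves her seats. For $i=0$ this equals $\E_p\,g(K)/\mu=0$, the same as staying out. If $g=0$ and $n=1$, it equals $0$ for every $i$.

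In the remaining case let $i\ge1$ and $z=i/m$. The function $K/(K+i)$ increases in $K$, while $g(K+i)$ decreases. Their covariance under $p$ is therefore nonpositive, and
\[
\E_q[x\,g(K+i)]=\frac{i+1}\mu\,\E_p\Big[\frac K{K+i}\,g(K+i)\Big]\le\E_q[x]\cdot\E_p\,g(K+i)=-\E_q[x]\,\Gamma\,(1-e^{-\lambda z}).
\]
Given $K$, we have $\E s=nx$ and $\E\binom s2=\binom n2\,x\,\frac i{K+i-1}\le xn^2z/2$. Since $(s-1)_+\le\min\{s,\binom s2\}$,
\[
v\,\E(s-1)_+\le\E_q[x]\min\{nv,\,n^2vz/2\}\le\E_q[x]\,\frac\Gamma2\min\{1,\lambda z\}\le\E_q[x]\,\Gamma\,(1-e^{-\lambda z}).
\]
So no deviation has positive utility.\qed

\subsubsection{Proof of Theorem~\ref{th:single-lower}}

\paragraph{Parts 1 and 2.} Use the constant-price policy with
\[
(L,\lambda,n)=\Big(\frac F{32},\,\frac{\ln H}2,\,n(\ln H)\Big)
\qquad\text{or}\qquad
(L,\lambda,n)=\Big(\frac{F\sqrt H}{64},\,\ln2,\,n(\sqrt H)\Big),
\]
respectively. In both cases $1\le n\le m$. Since $1/r=\delta H$, we have $M_*\ge FH/32\ge F/16$. Both choices satisfy
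\begin{equation}\label{eq:params}
2nv\le\frac L2,\qquad n^2v\le\frac{\lambda L}2,\qquad Le^{2\lambda}\le2M_*,\qquad L^2e^{2\lambda}\le\frac{F^2H}{1024}.
\end{equation}
In part 1, $D(k)\ge rM_*-L>0$, so rewards are nonnegative. In part 2, $L\le M_*$, so holdings are nonnegative.

\emph{Equilibrium.} Since $\delta(1+r)=1$, we have $g=\delta L\,(Z_\lambda-1)$ when $M_t\le2M_*$, and $g=0$ otherwise. Lemma~\ref{le:ration} applies by \eqref{eq:params} and $\delta\ge\frac12$. In the resulting equilibrium, $n_t=n$ whenever $M_t\le2M_*$.

\emph{Feasibility.} The update rule gives $M_t+R_t\le M_{t+1}+F$, so there are no buybacks. Put $\xi_t=M_t-M_*\ge0$. Let $\zeta_t=L(Z_\lambda(K_t)-1)$ if $\xi_t\le M_*$, and $\zeta_t=0$ otherwise. If $\xi_t\le3M_*$, then $rM_t+nv/\delta\le F/4+F/100\le F/2$, and so
\begin{equation}\label{eq:drift}
\xi_{t+1}\le(\xi_t+\zeta_t-F/2)_+ .
\end{equation}
As $\zeta_t\le2M_*$ by \eqref{eq:params}, induction gives $\xi_t\le3M_*$ for all $t$. The supply is thus bounded, and there is no bubble.

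\emph{Number of validators.} Given $h_t$, the variable $\zeta_t$ has mean $0$ and second moment at most $L^2\E_pZ_\lambda^2\le L^2e^{2\lambda}$. By \eqref{eq:drift}, $\xi_{t+1}^2\le\big((\xi_t-F/2)_++\zeta_t\big)^2$. Since $\xi_0=0$,
\[
\avg{\xi_t^2}\le\avg{\xi_{t+1}^2}\le\avg{(\xi_t-F/2)_+^2}+\frac{F^2H}{1024}.
\]
The difference $\xi_t^2-(\xi_t-F/2)_+^2$ is at least $\xi_t\min\{\xi_t,F/2\}$. It is thus nonnegative, and at least $F^2H/512$ when $\xi_t>M_*$. Hence $\avg{\one[\xi_t>M_*]}\le\frac12$, and $N\ge n/2$.

\paragraph{Part 3.} Use the price band policy with $n=n(\varepsilon H)\ge2$. Let $c=\E_p\,e^{-K/m}\ge e^{-3}$. Then $\bar P=1+\varepsilon(1-c)$, and
\[
g(k)=(\bar P-P(k))M=\varepsilon Mc\,(Z_1(k)-1).
\]
Since $M\ge FH/8$ and $8e^3<196$, we have $\varepsilon Mc\ge\varepsilon FH/196\ge n^2v\ge2nv$. Lemma~\ref{le:ration} gives an equilibrium with exactly $n$ validators in every round. The stake is constant, and $0\le R_t\le F/4+2nv\le F/2\le F/P_{t+1}$. So the equilibrium is feasible.\qed

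\subsection{Proofs of Section~\ref{sec:two}}\label{app:unique}

\subsubsection{Proof of uniqueness in Theorem~\ref{th:two}}

Consider a feasible equilibrium whose strategies may be mixed and may depend on $t$, but do not depend on the history. Then $V_t\ge\delta F>nv$, and so $\varphi\ge0$. Let $u_t$ be a candidate's equilibrium utility in round $t$.

\paragraph{All bids are positive.} Suppose that the bid $0$ has positive probability. Then $u_t=0$, and with positive probability all other candidates bid $0$. On that event any positive bid earns $\varphi(1)=V_t-v>0$. A small enough bid therefore has positive utility, a contradiction.

\paragraph{Utilities are small.} Almost every bid $b$ is a positive maximizer of the expected utility, so it satisfies \eqref{eq:foc}. Differentiating under the expectation is valid because $|\varphi'|\le V_t$ and $\partial x/\partial b=x(1-x)/b$. Substituting \eqref{eq:foc} into the utility gives
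\[
u_t=\E\Big[V_t\,x^2-v\big(1-(1+nx)(1-x)^n\big)\Big]\le V_t\,\E[x^2],
\]
since $(1+nx)(1-x)^n\le(1-x^2)^n\le1$. Let $b$ tend, through such maximizers, to the essential infimum $b_0$ of the bid distribution. If $b_0=0$, then $x\to0$ almost surely. Otherwise the other bids sum to at least $(K-1)b_0$, and the limit of $x$ is at most $1/K$. In both cases dominated convergence gives
\[
u_t\le V_t\,\E_q[K^{-2}]\le\frac{V_t}{\mu m}.
\]

\paragraph{The stake is valuable.} By Lemma~\ref{le:account}, $\mu u_t=V_t-\E X_t-v\,\E n_t$. Since $n_t\le n$, we get $\E X_t\ge(1-1/m)V_t-nv$. Hence
\[
V_t\ge\delta\big(F-nv+(1-1/m)V_{t+1}\big)\qquad\text{for all }t.
\]
Iterating this, with all $V_s\ge0$, shows that $V_t$ satisfies the bound \eqref{eq:Vlow}.

\paragraph{Conclusion.} By \eqref{eq:concave}, the expected utility is now strictly concave in the bid. The strategy of each round is therefore a single bid, and \eqref{eq:bid} holds. It follows that $V_t-V=\delta\alpha\,(V_{t+1}-V)$ for all $t$. The no bubble condition gives $\delta^sV_{t+s}\to0$, so $V_t=V$ for all $t$. By \eqref{eq:bid}, this is the equilibrium constructed in Section~\ref{sec:two}.\qed

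\end{document}
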